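# A Short Proof of the Optimal Rate Region for Multi-server Secure Aggregation with User Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server secure aggregation, $U\ge3$ servers with $V$ users each must all compute the sum of the users' independent uniform inputs. No server may learn more than the sum, even with the help of $T$ users. Li, Zhang, Wan, Sun, Ji, and Caire showed that the optimal communication rates and individual key rate equal $1$, and that the optimal source key rate is $\min\{U+V+T-2,\,UV-1\}$. We give a short, self-contained proof of their theorem. For achievability, the keys are values of one random linearized polynomial, and security follows from root counting and a change of variables. For the converse, both key bounds follow from a single inequality with a five-step proof. The scheme is explicit and works over every finite field, for inputs of at least $UV-1$ symbols.

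**Index Terms:** Multi-server secure aggregation, key generation, linearized polynomials.

## I. Introduction

In federated learning, users train a common model by submitting updates computed from private data [2]. Because the updates can expose that data, secure aggregation protocols mask them so that only their sum can be read [3]. The information-theoretic study of this task asks how much communication and key randomness perfect secrecy requires. Zhao and Sun [4] answered this question for one server. Later work treated hierarchical networks [5], where the keys come from an extended Vandermonde matrix, and decentralized networks [6].

Li, Zhang, Wan, Sun, Ji, and Caire [1] introduced the multi-server model, in which each server hears its own users and the broadcasts of the other servers. They determined its optimal rate region. Their achievability proof draws random coefficients over a large field, applies the Schwartz–Zippel lemma, splits the colluding set into three classes, and counts ranks. They leave an explicit construction for all parameters as an open problem [1, footnote 1]. Their converse uses three lemmas containing six entropy inequalities, followed by a separate derivation for each key rate. Li, Zhang, He, and Caire [7] extended the model to heterogeneous security requirements. Their characterization needs several auxiliary set systems and case distinctions, and it does not include the individual key rate.

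This paper gives a simpler proof of the theorem of [1]. The achievability tool is classical: linearized polynomials [8], which underlie the rank-metric codes of Delsarte and Gabidulin [9], [10]. Silva and Kschischang [11] used these codes to protect against any bounded number of observed linear combinations, and Rawat et al. [12] used them for secure storage. We apply that idea to zero-sum keys.

The converse is a conditional form of Shannon's key-length argument [13]. From [1] we keep the additive messages, the choice of colluding set, and the plan of counting the colluders' keys first. No result of these papers is assumed in the proofs.

### A. Summary of Contributions

- We give explicit keys for all $(U,V,T)$, over any $\mathbb F_q$ and for any input length $L\ge UV-1$. One argument proves security for all servers and colluding sets, with no genericity condition and no case analysis.
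- We prove one inequality, Lemma 3, that bounds the individual keys, the colluders' joint key, and the remaining key randomness.

*Notation.* We write $[a:b]=\{a,\dots,b\}$, which is empty if $a>b$, and $[b]=[1:b]$. For a set $\mathcal A$ of users, $W_{\mathcal A}=(W_i)_{i\in\mathcal A}$, and similarly for $Z_{\mathcal A}$. Entropies are in $q$-ary units.

## II. Problem Formulation

We recall the model of [1]. Fix integers $U\ge3$, $V\ge1$, $T\ge0$ and a finite field $\mathbb F_q$. The set of users is $\mathcal K=[U]\times[V]$, and server $u$ serves the cluster $\mathcal K_u=\{u\}\times[V]$. A single letter $i$ often denotes a user $(u,v)$.

User $i$ has an input $W_i\in\mathbb F_q^L$ and an individual key $Z_i$ of $L_Z$ symbols. Put
$$W=W_{\mathcal K},\qquad Z=Z_{\mathcal K},\qquad S=\sum_{i\in\mathcal K}W_i .$$
The inputs are uniform, mutually independent, and independent of $Z$. The keys are functions of a source key $Z_\Sigma$, which consists of $L_{Z_\Sigma}$ independent symbols.

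User $(u,v)$ sends server $u$ a message $X_{u,v}$ of $L_X$ symbols, which is a function of $(W_{u,v},Z_{u,v})$. Server $u$ then broadcasts a message $Y_u$ of $L_Y$ symbols, which is a function of $(X_{u,v})_{v\in[V]}$. Server $k$ therefore observes
$$O_k=\big((X_{k,v})_{v\in[V]},\ (Y_u)_{u\ne k}\big).$$
For every $k\in[U]$ and every $\mathcal T\subseteq\mathcal K$ with $|\mathcal T|\le T$, a scheme must satisfy
$$\text{[Correctness]}\qquad H(S\mid O_k)=0,\tag{1}$$
$$\text{[Security]}\qquad I(O_k;W\mid S,W_{\mathcal T},Z_{\mathcal T})=0.\tag{2}$$

Its rates are $(R_X,R_Y,R_Z,R_{Z_\Sigma})=(L_X,L_Y,L_Z,L_{Z_\Sigma})/L$. The optimal rate region $\mathcal R^*$ is the closure of the set of rate tuples of all such schemes.

## III. Main Result

**Theorem 1** (Li et al. [1]). *Let $U\ge3$, $V\ge1$, $T\ge0$, and put*
$$r=\min\{U+V+T-2,\ UV-1\}.$$
*Over every finite field $\mathbb F_q$,*
$$\mathcal R^*=\{(R_X,R_Y,R_Z,R_{Z_\Sigma}):\ R_X\ge1,\ R_Y\ge1,\ R_Z\ge1,\ R_{Z_\Sigma}\ge r\}.$$

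The number $r$ has the same meaning in both halves of the proof. A server sees $U+V-1$ messages, one of which is accounted for by the sum, and it learns up to $T$ keys. The scheme treats the masks of these messages and the revealed keys as values of a random linear map on a space of dimension $r$. The converse selects $r$ messages and keys, and shows that each costs $L$ symbols of randomness.

## IV. Achievability Proof of Theorem 1

We begin with an example. The general proof does not depend on it.

### A. Achievability for an Example

**Example 1.** Let $(U,V,T)=(3,2,1)$, so that $r=4$. Take $q=2$ and $L=5$, and regard each input as an element of $\mathbb F_{32}=\mathbb F_2(\gamma)$. Assign to the users $(1,1),(1,2),\dots,(3,2)$ the points
$$1,\quad\gamma,\quad\gamma^2,\quad\gamma^3,\quad\gamma^4,\quad1+\gamma+\gamma^2+\gamma^3+\gamma^4 .$$
Each user masks its input with the value at its point of
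$$f(x)=N_0x+N_1x^2+N_2x^4+N_3x^8,$$
where the $N_j$ are independent and uniform in $\mathbb F_{32}$. Each server broadcasts the sum of what it receives. The masks cancel because $f$ is additive and the points sum to zero.

Suppose that server 1 colludes with user $(3,1)$. The masks of $X_{1,1},X_{1,2},Y_2$ and the revealed key are
$$f(1),\quad f(\gamma),\quad f(\gamma^2+\gamma^3),\quad f(\gamma^4).$$
The four arguments are linearly independent over $\mathbb F_2$, so these values are independent and uniform by Lemma 1 below. The remaining message $Y_3$ is determined by $S$ and the other three messages.

### B. General Achievability Proof of Theorem 1

Take any $L\ge UV-1$, and identify $\mathbb F_q^L$ with the field $\mathbb E=\mathbb F_{q^L}$ as a vector space. Throughout this subsection, linearity and dimension are over $\mathbb F_q$. Choose linearly independent elements $\alpha_i\in\mathbb E$ for $i\ne(U,V)$, and define $\alpha_{U,V}$ by
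$$\sum_{i\in\mathcal K}\alpha_i=0.\tag{3}$$

The source key consists of $r$ independent uniform elements $N_0,\dots,N_{r-1}$ of $\mathbb E$, independent of $W$. Set
$$f(x)=\sum_{j=0}^{r-1}N_jx^{q^j},\qquad Z_i=f(\alpha_i),\qquad X_i=W_i+Z_i,\qquad Y_u=\sum_{v\in[V]}X_{u,v}.\tag{4}$$
The rates are $(1,1,1,r)$. The map $f$ is linear because $x\mapsto x^q$ is linear. It also has the following standard property [9], [10].

**Lemma 1.** *If $B\subseteq\mathbb E$ is a subspace of dimension $r$, then $f|_B$ is uniformly distributed over all linear maps $B\to\mathbb E$.*

*Proof.* There are $|\mathbb E|^r$ coefficient vectors and $|\mathbb E|^r$ linear maps $B\to\mathbb E$. Distinct coefficient vectors give distinct maps, because a nonzero polynomial of degree at most $q^{r-1}$ cannot vanish at all $q^r$ points of $B$. Hence each map arises from exactly one coefficient vector. ∎

*Correctness.* By (3), the messages in $O_k$ add up to $S+f(\sum_i\alpha_i)=S$.

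*Security.* Fix $k$ and $\mathcal T$ with $|\mathcal T|\le T$, and put $\beta_u=\sum_v\alpha_{u,v}$. For an input value $w\in\mathbb E^{\mathcal K}$ and a linear map $g:\mathbb E\to\mathbb E$, define
$$\Phi(w,g)=\Big(\big(w_{k,v}+g(\alpha_{k,v})\big)_{v\in[V]},\ \ \big(\textstyle\sum_v w_{u,v}+g(\beta_u)\big)_{u\ne k},\ \ \big(g(\alpha_i)\big)_{i\in\mathcal T}\Big).$$
Then $(O_k,Z_{\mathcal T})=\Phi(W,f)$.

This expression evaluates $g$ at no more than $U+V-1+T$ points, and the first $U+V-1$ of them sum to zero by (3). All of them lie in the span of the $\alpha_i$, which has dimension $UV-1$. They therefore lie in a subspace $B$ of dimension $r$, and $\Phi(w,g)$ depends on $g$ only through $g|_B$.

Now let $w$ and $w'$ have the same sum and agree on $\mathcal T$. Choose a linear map $d:\mathbb E\to\mathbb E$ with $d(\alpha_i)=w_i-w_i'$ for all $i\ne(U,V)$. This equation then holds for $i=(U,V)$ too, since both sides sum to zero over $\mathcal K$. In particular, $d(\alpha_i)=0$ for $i\in\mathcal T$. Substitution gives
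$$\Phi(w,f)=\Phi(w',f+d).$$
By Lemma 1, $(f+d)|_B$ and $f|_B$ are both uniform. Hence $\Phi(w,f)$ and $\Phi(w',f)$ have the same distribution.

Since $f$ is independent of $W$, the law of $(O_k,Z_{\mathcal T})$ given $W$ depends only on $(S,W_{\mathcal T})$. That is,
$$I(O_k,Z_{\mathcal T};W\mid S,W_{\mathcal T})=0,$$
and (2) follows by the chain rule.

Thus $(1,1,1,r)$ is achievable for every $L\ge UV-1$. Padding with unused symbols and taking the closure gives the whole region in Theorem 1. ∎

*Remark 1.* The scheme in [1] has $L=1$ and chooses the field. With the same freedom, we may take $q=2$ in (4) and regard $\mathbb E=\mathbb F_{2^{UV-1}}$ as the symbol field. This gives an explicit scheme with one-symbol inputs, in which user $i$ has coefficient vector $(\alpha_i,\alpha_i^2,\alpha_i^4,\dots,\alpha_i^{2^{r-1}})$. The field can be larger than the one used in [1].

*Remark 2.* The condition in [1, Eq. (29)] asks that any $r$ of the coefficient vectors and their cluster sums be linearly independent. For $V\ge2$ this cannot hold literally: we have $r\ge V+1$, and the $V$ vectors of a cluster together with their sum are dependent. An argument along those lines must keep track of such forced relations. The proof above does not, because it uses only an upper bound on the dimension of a span.

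## V. Converse Proof of Theorem 1

We again describe the idea on the example before giving the proof.

### A. Converse for Example 1

Let user $(2,2)$ collude with server 1. The message $X_{2,2}$ must be hidden from server 2, so the key $Z_{2,2}$ costs $L$ symbols.

Next fix all keys and vary $W_{1,1},W_{1,2},W_{2,1}$, adjusting $W_{3,1}$ so that the sum stays constant. Correctness forces $(X_{1,1},X_{1,2},Y_2)$ to take $q^{3L}$ distinct values. By security, the keys must produce all of these values with the inputs and $Z_{2,2}$ held fixed. This costs another $3L$ symbols, for a total of $4L=rL$.

### B. General Converse Proof of Theorem 1

Consider any scheme satisfying (1) and (2). Define the *sender set* of $X_i$ to be $\{i\}$, and that of $Y_u$ to be $\mathcal K_u$. Every message is a function of the inputs and keys of its senders. Distinct messages observed by one server have disjoint sender sets.

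**Lemma 2.** *Let $i$ be a sender of a message $M$. Fix a value of $Z$ of positive probability, and fix the inputs of the other senders of $M$. Then $M$ is an injective function of $W_i$.*

*Proof.* Let $i\in\mathcal K_u$, and also fix all remaining inputs other than $W_i$. Every value of $W_i$ still has positive probability. The observation of a server $k\ne u$ depends on $W_i$ only through $Y_u$. By (1), this observation determines $S$, and hence $W_i$. So $Y_u$ is injective in $W_i$. Since $Y_u$ depends on $W_i$ only through $X_i$, the same holds for $X_i$. ∎

**Lemma 3.** *Let $|\mathcal T|\le T$. Let $\mathbf M$ consist of $m$ distinct messages observed by one server, and let $\mathcal A$ be the union of their sender sets. Suppose that each of these messages has a sender outside $\mathcal T$, and that some user lies outside $\mathcal A\cup\mathcal T$. Then*
$$H(Z_{\mathcal A}\mid Z_{\mathcal T})\ge mL.$$

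*Proof.* Form a set $\mathcal P$ of $m$ users by choosing, for each message, one sender outside $\mathcal T$. Put $C=(S,Z,W_{(\mathcal A\cup\mathcal T)\setminus\mathcal P})$. Then
$$
\begin{aligned}
H(Z_{\mathcal A}\mid Z_{\mathcal T})
&\ge H(\mathbf M\mid W,Z_{\mathcal T}) &&\text{since $\mathbf M$ is a function of $(W,Z_{\mathcal A})$}\\
&= H(\mathbf M\mid S,W_{\mathcal T},Z_{\mathcal T}) &&\text{by (2)}\\
&\ge H(\mathbf M\mid C) &&\text{since $C$ contains $(S,W_{\mathcal T},Z_{\mathcal T})$}\\
&\ge H(W_{\mathcal P}\mid C) &&\text{since $(\mathbf M,C)$ determines $W_{\mathcal P}$, by Lemma 2}\\
&= mL.
\end{aligned}
$$
For the last step, the input of a user outside $\mathcal A\cup\mathcal T$ makes $S$ uniform and independent of $(Z,W_{\mathcal A\cup\mathcal T})$. Hence $W_{\mathcal P}$ is independent of $C$. ∎

*1) Proof of $R_X\ge1$ and $R_Y\ge1$.* By Lemma 2, every message takes at least $q^L$ values. Thus $L_X,L_Y\ge L$.

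*2) Proof of $R_Z\ge1$.* Lemma 3 with $\mathbf M=X_i$ and $\mathcal T=\emptyset$ gives $L_Z\ge H(Z_i)\ge L$.

*3) Proof of $R_{Z_\Sigma}\ge r$.* Let $t=\min\{T,(U-1)(V-1)\}$, so that $t+U+V-2=r$. Choose a set $\mathcal T=\{i_1,\dots,i_t\}$ of $t$ users in $[2:U]\times[2:V]$. We apply Lemma 3 in two ways, and in both the user $(U,1)$ serves as the outside user.

- For $\ell\in[t]$, the message $X_{i_\ell}$ and the colluding set $\{i_1,\dots,i_{\ell-1}\}$ give
$$H(Z_{i_\ell}\mid Z_{i_1},\dots,Z_{i_{\ell-1}})\ge L.$$
- Server 1 observes the $U+V-2$ messages $X_{1,1},\dots,X_{1,V},Y_2,\dots,Y_{U-1}$. Each has a sender outside $\mathcal T$, namely $(1,v)$ for $X_{1,v}$ and $(u,1)$ for $Y_u$. Hence
$$H(Z\mid Z_{\mathcal T})\ge(U+V-2)L.$$

The chain rule now gives
$$L_{Z_\Sigma}\ge H(Z)=\sum_{\ell=1}^tH(Z_{i_\ell}\mid Z_{i_1},\dots,Z_{i_{\ell-1}})+H(Z\mid Z_{\mathcal T})\ge(t+U+V-2)L=rL.$$
All four bounds are preserved under closure, which completes the proof of Theorem 1. ∎

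## VI. Conclusion

The rate region of [1] follows from two elementary facts. A random linearized polynomial with $r$ coefficients is a uniform linear map on every $r$-dimensional subspace. Each message that a server sees, under the conditions of Lemma 3, costs one input's length of key. The resulting scheme is explicit and works over every finite field with inputs of $UV-1$ symbols. We have not tried to minimize this length, and the smallest input alphabet that attains the optimal rates is not determined here.
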